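\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{exple}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Small Gradient Norm Regret by Shifting the Comparator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a direct proof of the $G^\star$ regret theorem of Gao, He, and
Udell for online convex optimization with smooth losses. The hypothesis of the
theorem implies, by convexity alone, that the learner does at least as well as a
slightly shifted comparator. The conclusion is the smoothness estimate for the
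cost of that shift. The proof keeps the original assumptions and constants, and
it needs no co-coercivity inequality, conversion lemma, or maximization step.
The shift adapts a classical device from the analysis of subgradient methods. It
also gives the H\"older smooth version of the theorem and covers some nonsmooth
losses.
\end{abstract}

\section{Introduction}

Online convex optimization (\texttt{OCO}) models repeated decisions against an
adversary \cite{orabona}. In round $t=1,\dots,T$, a learner commits to a point
$x^t$ of a convex set $\X\subseteq\R^n$, after which a convex loss
$\ell_t:\R^n\to\R$ is revealed. Its performance against a comparator $x\in\X$ is
measured by the regret
\[
\textstyle \rho_T(x)\coloneqq\sum_{t=1}^T[\ell_t(x^t)-\ell_t(x)].
\]
Write $g_t\coloneqq\nabla\ell_t(x^t)$. Adaptive algorithms such as
\texttt{AdaGrad-Norm} \cite{streeter} guarantee
\begin{equation}\label{eq:hyp}
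\textstyle \sum_{t=1}^T\ip{g_t}{x^t-x}\le\delta\sqrt{\sum_{t=1}^T\|g_t\|^2}
\end{equation}
for some $\delta=\delta(x)\ge0$. This bound depends on the learner's own
trajectory. The main theorem of Gao, He, and Udell \cite[Theorem 2.1]{ghu}
removes that dependence: for $L$-smooth losses, \eqref{eq:hyp} implies
\begin{equation}\label{eq:goal}
\textstyle \rho_T(x)\le\delta\sqrt{G_T(x)}+\frac L2\delta^2,
\qquad\text{where}\quad G_T(x)\coloneqq\sum_{t=1}^T\|\nabla\ell_t(x)\|^2 .
\end{equation}

Their argument compares the gradients at $x^t$ with the gradients at $x$. It
starts from the dual form of smoothness, also called the co-coercivity
inequality,
\begin{equation}\label{eq:dual}
\textstyle \ell_t(x)-\ell_t(y)-\ip{\nabla\ell_t(y)}{x-y}
\ge\frac1{2L}\|\nabla\ell_t(x)-\nabla\ell_t(y)\|^2,
\end{equation}
and then eliminates the gradient differences with a lemma on vector sequences.
Yet the right-hand side of \eqref{eq:goal} looks like a Taylor estimate for a
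step of length $\delta$ away from $x$. It is natural to ask which step this is.

\paragraph{Contributions.}
We identify the step: in round $t$, move the comparator by a common multiple of
$g_t$.
\begin{itemize}[leftmargin=12pt,itemsep=0pt]
\item We obtain \eqref{eq:goal} from the definitions of convexity and smoothness
and one use of Cauchy--Schwarz. The whole proof consists of the two displays in
Section~\ref{sec:proof}.
\item We determine the exact regret bound that \eqref{eq:hyp} implies for
arbitrary convex losses. The H\"older smooth theorem of \cite{ghu} follows, as
do bounds for some losses that violate \eqref{eq:dual}.
\end{itemize}

\subsection{Related literature}

Two lines of work are relevant. The theorem comes from the first, and the proof
device from the second.

\paragraph{Problem-dependent regret.}
The bound \eqref{eq:goal} refines the small-loss bound of Srebro, Sridharan, and
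Tewari \cite{srebro}; Sakaue \cite[Appendix H.2]{sakaue} compares it with a more
recent small-loss guarantee. Retaining a negative Bregman term when the losses
are linearized is also a tool for gradient variation bounds \cite{yan}. In
particular, Zhao, Jacobsen, Cesa-Bianchi, and Zhao \cite[Theorem 1]{zhao} use it
for a related black-box reduction. Every earlier proof of \eqref{eq:goal} that
we know passes through \eqref{eq:dual}.

\paragraph{Supporting hyperplanes and growth bounds.}
Shor \cite{shor} analyzed the normalized subgradient method through the distance
from a minimizer to the hyperplane that supports the current sublevel set.
Nesterov \cite[Lemma 3.2.1]{nesterov} and Grimmer \cite{grimmer} turn this
distance into an objective gap by moving the minimizer onto the hyperplane and
bounding the growth of the objective. Our shift is their device, applied to the
single function $(y_1,\dots,y_T)\mapsto\sum_t\ell_t(y_t)$ on $\R^{nT}$ at the
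point $(x,\dots,x)$, which need not be a minimizer. What we add is the
observation that \eqref{eq:hyp} is exactly a hyperplane distance bound in this
product space. For a fixed objective, adaptivity to smoothness and H\"older
smoothness through online learning is studied in \cite{levy,normalized}.

\subsection{Notations}
Norms and inner products are Euclidean, and sums without limits run from $1$ to
$T$. We write $\Pi_\X$ for the projection onto $\X$, $\partial\ell$ for the
subdifferential, and $[s]_+\coloneqq\max\{s,0\}$. If $x^\star$ minimizes
$\sum_t\ell_t$ over $\X$, then $G_T^\star\coloneqq G_T(x^\star)$.

\section{Small gradient norm regret from a shifted comparator}\label{sec:main}

This section proves the theorem, compares the proof with the existing one, and
discusses tightness. We use two assumptions, of which the theorem needs only the
first.
\begin{enumerate}[leftmargin=28pt,itemsep=0pt,label=\textbf{A\arabic*:},ref=\textbf{A\arabic*}]
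\item\label{A1} Each $\ell_t:\R^n\to\R$ is convex and $L$-smooth. That is, it is
convex, differentiable, and satisfies
\begin{equation}\label{eq:smooth}
\textstyle \ell_t(x+u)-\ell_t(x)\le\ip{\nabla\ell_t(x)}{u}+\frac L2\|u\|^2
\quad\text{for all }x,u\in\R^n.
\end{equation}
\item\label{A2} The set $\X$ is closed and convex, and its diameter is at most
$D$.
\end{enumerate}
Inequality \eqref{eq:smooth} is the usual smoothness condition. The same class
of losses, with the same $L$, is described in \cite{ghu} through
\eqref{eq:dual}; see Appendix~\ref{app:assumptions}.

\subsection{$G^\star$ regret bound}\label{sec:proof}

\begin{thm}[Gao, He, and Udell]\label{thm:main}
Assume \ref{A1}. If the decisions of an online algorithm satisfy \eqref{eq:hyp}
at a comparator $x\in\X$, then
$\rho_T(x)\le\delta\sqrt{G_T(x)}+\frac L2\delta^2$.
\end{thm}

\begin{proof}
If every $g_t$ is zero, then each $x^t$ minimizes $\ell_t$ and $\rho_T(x)\le0$.
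Otherwise let $u_t\coloneqq\delta g_t/\sqrt{\sum_s\|g_s\|^2}$. Then
$\sum_t\|u_t\|^2=\delta^2$, and the right-hand side of \eqref{eq:hyp} equals
$\sum_t\ip{g_t}{u_t}$. So \eqref{eq:hyp} and convexity give
\begin{equation}\label{eq:shift}
0\le\sum_t\ip{g_t}{x+u_t-x^t}\le\sum_t[\ell_t(x+u_t)-\ell_t(x^t)].
\end{equation}
Hence, by smoothness and Cauchy--Schwarz,
\[
\rho_T(x)\le\sum_t[\ell_t(x+u_t)-\ell_t(x)]
\le\sum_t\ip{\nabla\ell_t(x)}{u_t}+\frac L2\delta^2
\le\delta\sqrt{G_T(x)}+\frac L2\delta^2. \qedhere
\]
\end{proof}

\begin{rem}
The points $x+u_t$ depend on the whole trajectory and may lie outside $\X$.
Neither fact matters. They are never played, the losses are defined on $\R^n$,
and \eqref{eq:hyp} is invoked only at $x$.
\end{rem}

\paragraph{Connection with the existing proof.}
In \cite{ghu}, the theorem follows from \eqref{eq:dual} and their Lemma 2.1,
which is deduced from a conjugate computation in their Lemma 4.2. For a fair
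comparison, we use the shortest form of that route known to us; essentially this
form appears as a comment in the arXiv source of \cite{ghu}. With
$r\coloneqq(\sum_t\|g_t-\nabla\ell_t(x)\|^2)^{1/2}$, it reads
\[
\textstyle \rho_T(x)\le\delta\sqrt{\sum_t\|g_t\|^2}-\frac{r^2}{2L}
\le\delta\sqrt{G_T(x)}+\delta r-\frac{r^2}{2L}
\le\delta\sqrt{G_T(x)}+\frac L2\delta^2 .
\]
This chain is short, but its first step imports \eqref{eq:dual}, which is itself
a theorem about smooth convex functions \cite[Theorem 2.1.5]{nesterov}. Its
proof applies convexity at $x^t$ and smoothness at $x$ to a point $x+v$, and
then optimizes over $v$. The chain continues with the triangle inequality and a
second optimization, over $r$.

The two optimizations undo each other: the first replaces the quadratic
$\frac L2(\cdot)^2$ by its conjugate $\frac1{2L}(\cdot)^2$, and the second
conjugates it back. Our proof omits both and never forms a gradient difference
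(Table~\ref{tab:compare}). It reaches the full theorem with about the work that
is needed to prove \eqref{eq:dual} alone. It also explains the two terms of the
bound, which are the first-order and second-order costs of the shift.

\begin{table}[h]
\centering
\caption{Ingredients of the two proofs, starting from convexity and
$L$-smoothness}\label{tab:compare}
\begin{tabular}{lcc}
\toprule
Ingredient & Shortest earlier route & This paper\\
\midrule
Convexity and smoothness at an auxiliary point & Yes & Yes\\
Optimization over that point, giving \eqref{eq:dual} & Yes & No\\
Gradient differences $g_t-\nabla\ell_t(x)$ & Yes & No\\
Triangle or Cauchy--Schwarz inequality & Yes & Yes\\
Maximization over $r$ & Yes & No\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Exact conversion and lower bound}

Inequality \eqref{eq:shift} does not use smoothness, so it holds for all convex
losses with $g_t\in\partial\ell_t(x^t)$. Define the largest cost of a shift of
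total length at most $\delta$:
\[
\textstyle \omega_T(x,\delta)\coloneqq
\max\big\{\sum_t[\ell_t(x+u_t)-\ell_t(x)]:\ \sum_t\|u_t\|^2\le\delta^2\big\}.
\]
The next result shows that passing to this quantity loses nothing.

\begin{prop}\label{prop:exact}
Fix convex losses $\ell_t:\R^n\to\R$, a point $x$, and $\delta\ge0$. Among all
sequences $x^1,\dots,x^T\in\R^n$ that satisfy \eqref{eq:hyp} with some
$g_t\in\partial\ell_t(x^t)$, the largest value of $\rho_T(x)$ is
$\omega_T(x,\delta)$.
\end{prop}

For $\ell_t(y)=\ip{b_t}{y-x}+\frac L2\|y-x\|^2$, we have
$\omega_T(x,\delta)=\delta\sqrt{G_T(x)}+\frac L2\delta^2$. Thus neither constant
in Theorem~\ref{thm:main} can be reduced using \ref{A1} and \eqref{eq:hyp}
alone.

\paragraph{Lower bound.}
The upper bound is paired in \cite[Theorem 2.2]{ghu} with a lower bound for all
algorithms. We include it for completeness. The proof in the appendix is the
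standard random-sign argument, and we claim no novelty for it.

\begin{thm}\label{thm:lb}
Suppose $\X$ is closed and convex with diameter $D\in(0,\infty)$, and fix
$T\ge1$ and $M>0$. Given any online algorithm, possibly randomized, one can fix
in advance linear losses with gradients of norm $M$ for which
$\E[\rho_T(x^\star)]\ge\frac D4\sqrt{G_T^\star}$.
\end{thm}

\section{Implications}\label{sec:implications}

This section applies the argument to a concrete algorithm and to moving
comparators.

\subsection{Adaptive online learning}
\texttt{AdaGrad-Norm} sets $x^{t+1}=\Pi_\X[x^t-\eta_tg_t]$ with
$\eta_t=D/\sqrt{2\sum_{s\le t}\|g_s\|^2}$, and stays in place when $g_t=0$.
Under \ref{A2}, it satisfies \eqref{eq:hyp} with $\delta=\sqrt2D$ for every
$x\in\X$ and every sequence of vectors $g_t$; see \cite{streeter} or
\cite[Section 4.2.1]{orabona}. Theorem~\ref{thm:main} then gives
\cite[Corollary 3.1]{ghu}.

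\begin{coro}
Under \ref{A1} and \ref{A2}, the regret of \texttt{AdaGrad-Norm} against each
$x\in\X$ is at most $D\sqrt{2G_T(x)}+LD^2$.
\end{coro}

\subsection{Dynamic $G^\star$ regret}
The shift is applied round by round, so the comparator may vary with $t$. An
additive term in the linearized guarantee passes through unchanged.

\begin{coro}\label{coro:dynamic}
Assume \ref{A1}, and suppose
$\sum_t\ip{g_t}{x^t-\hat x_t}\le c+\delta\sqrt{\sum_t\|g_t\|^2}$ for some
comparators $\hat x_1,\dots,\hat x_T$ and $c,\delta\ge0$. Then
\[
\textstyle \sum_t[\ell_t(x^t)-\ell_t(\hat x_t)]
\le c+\delta\sqrt{\sum_t\|\nabla\ell_t(\hat x_t)\|^2}+\frac L2\delta^2 .
\]
\end{coro}

\section{Applications and extensions}\label{sec:extensions}

By Proposition~\ref{prop:exact}, any upper estimate of the losses within
distance $\delta$ of $x$ yields a regret bound. In this section, $g_t$ may be
any subgradient of $\ell_t$ at $x^t$.

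\subsection{H\"older smooth losses}
We weaken \ref{A1} to a local condition at the comparator.
\begin{enumerate}[leftmargin=28pt,label=\textbf{A\arabic*:},ref=\textbf{A\arabic*},start=3]
\item\label{A3} Each $\ell_t:\R^n\to\R$ is convex and is differentiable at $x$.
For a fixed $\nu\in(0,1]$,
\[
\textstyle \ell_t(x+u)-\ell_t(x)\le\ip{\nabla\ell_t(x)}{u}
+\frac L{1+\nu}\|u\|^{1+\nu}\quad\text{whenever }\|u\|\le\delta .
\]
\end{enumerate}

\begin{thm}\label{thm:holder}
Under \ref{A3}, the guarantee \eqref{eq:hyp} implies
$\rho_T(x)\le\delta\sqrt{G_T(x)}+\frac L{1+\nu}\delta^{1+\nu}T^{\frac{1-\nu}2}$.
\end{thm}

The global H\"older assumption of \cite{ghu} implies \ref{A3}
(Appendix~\ref{app:assumptions}), so this contains \cite[Theorem 4.2]{ghu} with
the same constants.

\subsection{Losses without global smoothness}
Remark 5 of \cite{ghu} raises the question of nonsmooth losses.
Theorem~\ref{thm:holder} gives a partial answer, since it permits kinks away
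from the comparator.

\begin{exple}[Hinge penalty with slack]
Let $\ell_t(y)=f_t(y)+[\ip{a_t}{y}-c_t]_+$, where $f_t$ is convex and
$L$-smooth and $\|a_t\|\le1$. Suppose $\ip{a_t}{x}\le c_t-m$ for all $t$ and
some $m>0$. Since $[s-m]_+\le s^2/(4m)$ for all real $s$, \ref{A3} holds with
$\nu=1$ and constant $L+\frac1{2m}$. Hence \eqref{eq:hyp} gives
$\rho_T(x)\le\delta\sqrt{G_T(x)}+(\frac L2+\frac1{4m})\delta^2$.
\end{exple}

\begin{exple}[Exponential loss]
Let $\ell_t(y)=\mathrm e^{-\ip{a_t}{y}}$ with $\|a_t\|=1$, which is not
$L$-smooth on $\R^n$ for any $L$. Here $\ell_t(x)=\|\nabla\ell_t(x)\|$. For
$\delta>0$ and $\|u\|\le\delta$, convexity of the exponential gives
\[
\textstyle \ell_t(x+u)-\ell_t(x)\le\ell_t(x)(\mathrm e^{\|u\|}-1)
\le\frac{\mathrm e^\delta-1}{\delta}\|\nabla\ell_t(x)\|\,\|u\|.
\]
By Proposition~\ref{prop:exact} and Cauchy--Schwarz, \eqref{eq:hyp} implies
$\rho_T(x)\le(\mathrm e^\delta-1)\sqrt{G_T(x)}$.
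\end{exple}

\section{Conclusion}
A learner that satisfies \eqref{eq:hyp} loses no more than a comparator shifted
by total length $\delta$. The $G^\star$ regret bound is the smoothness estimate
for this shift, and other growth estimates give its extensions.

\begin{thebibliography}{99}

\bibitem{ghu}
W.~Gao, C.~He, and M.~Udell.
Small gradient norm regret for online convex optimization.
arXiv:2601.13519, 2026.

\bibitem{grimmer}
B.~Grimmer.
Convergence rates for deterministic and stochastic subgradient methods without
Lipschitz continuity.
\emph{SIAM Journal on Optimization}, 29(2), 2019. arXiv:1712.04104.

\bibitem{levy}
K.~Y. Levy.
Online to offline conversions, universality and adaptive minibatch sizes.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{nesterov}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

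\bibitem{orabona}
F.~Orabona.
Online learning: A modern introduction using convex optimization.
arXiv:1912.13213.

\bibitem{normalized}
F.~Orabona.
Normalized gradients for all.
arXiv:2308.05621, 2023.

\bibitem{sakaue}
S.~Sakaue.
Minimax-optimal small-loss regret in online convex optimization and applications
to contextual search and online inverse optimization.
arXiv:2611.27572, 2026.

\bibitem{shor}
N.~Z. Shor.
\emph{Minimization Methods for Non-Differentiable Functions}.
Springer, 1985.

\bibitem{srebro}
N.~Srebro, K.~Sridharan, and A.~Tewari.
Smoothness, low noise and fast rates.
In \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem{streeter}
M.~Streeter and H.~B. McMahan.
Less regret via online conditioning.
arXiv:1002.4862, 2010.

\bibitem{yan}
Y.-H. Yan, P.~Zhao, and Z.-H. Zhou.
A simple and optimal approach for universal online learning with gradient
variations.
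In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem{zhao}
Y.~Zhao, A.~Jacobsen, N.~Cesa-Bianchi, and P.~Zhao.
Gradient-variation regret bounds for unconstrained online learning.
arXiv:2604.11151, 2026.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of results in Section \ref{sec:main}}

\subsection{Discussion on the assumptions}\label{app:assumptions}

This subsection checks that our statements cover those of \cite{ghu}. The proof
of Theorem~\ref{thm:main} does not use it.

\paragraph{Smoothness.}
The losses in \cite{ghu} are assumed to be convex and $L$-smooth, so they
satisfy \ref{A1}. This remains true if \eqref{eq:dual} is taken as the
definition of the class. More generally, their H\"older assumption is
\eqref{eq:dual} with right-hand side
$\frac\nu{1+\nu}L^{-1/\nu}\|\nabla\ell_t(x)-\nabla\ell_t(y)\|^{(1+\nu)/\nu}$.
Put $y=x+u$ and $d=\nabla\ell_t(x+u)-\nabla\ell_t(x)$. Rearranging and applying
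Young's inequality gives
\[
\textstyle \ell_t(x+u)-\ell_t(x)-\ip{\nabla\ell_t(x)}{u}
\le\ip{d}{u}-\frac\nu{1+\nu}L^{-1/\nu}\|d\|^{\frac{1+\nu}\nu}
\le\frac L{1+\nu}\|u\|^{1+\nu}
\]
for all $x$ and $u$. This yields \ref{A3}, and for $\nu=1$ it is
\eqref{eq:smooth}.

\paragraph{Sign of $\delta$.}
The convention $\delta\ge0$ is implicit in \cite{ghu}, whose conversion lemma
takes a positive coefficient. The bound \eqref{eq:goal} also holds for
$\delta<0$. In that case take $u_t=\delta\nabla\ell_t(x)/\sqrt{G_T(x)}$, or
$u_t=0$ if $G_T(x)=0$. Cauchy--Schwarz gives
$\sum_t\ip{g_t}{u_t}\ge\delta\sqrt{\sum_t\|g_t\|^2}$, so \eqref{eq:shift} holds.
Since $\sum_t\ip{\nabla\ell_t(x)}{u_t}=\delta\sqrt{G_T(x)}$ and
$\sum_t\|u_t\|^2\le\delta^2$, smoothness gives \eqref{eq:goal}.

\subsection{Proof of Proposition \ref{prop:exact}}

Finite convex functions on $\R^n$ are continuous, so the maximum defining
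$\omega_T(x,\delta)$ is attained. It is nonnegative because the zero shift is
allowed.

Suppose \eqref{eq:hyp} holds. If every $g_t$ is zero, then
$\rho_T(x)\le0\le\omega_T(x,\delta)$. Otherwise \eqref{eq:shift} gives
$\rho_T(x)\le\sum_t[\ell_t(x+u_t)-\ell_t(x)]\le\omega_T(x,\delta)$.

Conversely, take a maximizing shift $u_1,\dots,u_T$ and set $x^t=x+u_t$. Then
$\rho_T(x)=\omega_T(x,\delta)$, and Cauchy--Schwarz gives \eqref{eq:hyp} for
every choice of subgradients. \qed

\subsection{Proof of Theorem \ref{thm:lb}}

We follow the usual construction \cite[Chapter 5]{orabona} and finish with the
classical fourth-moment estimate. By compactness, there are $v,w\in\X$ with
$\|v-w\|=D$. Let $q=(v-w)/D$, let $\sigma_1,\dots,\sigma_T$ be independent
uniform signs, and put $\ell_t(y)=M\sigma_t\ip{q}{y}$ and $S=\sum_t\sigma_t$.

Since $x^t$ is independent of $\sigma_t$, the learner's expected loss is zero.
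The better of $v$ and $w$ has cumulative loss
$\frac{MS}2\ip{q}{v+w}-\frac{MD}2|S|$. Therefore
$\E[\rho_T(x^\star)]\ge\frac{MD}2\E|S|$.

The variable $Z=S/\sqrt T$ has $\E Z^2=1$ and $\E Z^4=3-2/T\le3$. Also
$|z|\ge z^2-z^4/6$ for all real $z$, because
$\max_{s\ge0}(s-s^3/6)=2\sqrt2/3<1$. Hence $\E|Z|\ge\frac12$ and
$\E[\rho_T(x^\star)]\ge MD\sqrt T/4$. Some fixed choice of signs attains at
least this value in expectation over the algorithm's randomness, and every
choice has $G_T^\star=M^2T$. \qed

\section{Proof of results in Section \ref{sec:implications}}

\subsection{Proof of Corollary \ref{coro:dynamic}}

If every $g_t$ is zero, the regret is nonpositive. Otherwise, with the $u_t$
from the proof of Theorem~\ref{thm:main},
\[
\textstyle -c\le\sum_t\ip{g_t}{\hat x_t+u_t-x^t}
\le\sum_t[\ell_t(\hat x_t+u_t)-\ell_t(x^t)].
\]
So the regret is at most $c+\sum_t[\ell_t(\hat x_t+u_t)-\ell_t(\hat x_t)]$.
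Apply \eqref{eq:smooth} at each $\hat x_t$, and then Cauchy--Schwarz. \qed

\section{Proof of results in Section \ref{sec:extensions}}

\subsection{Proof of Theorem \ref{thm:holder}}

Let $\sum_t\|u_t\|^2\le\delta^2$. Then each $\|u_t\|\le\delta$, so \ref{A3}
applies. Cauchy--Schwarz gives
$\sum_t\ip{\nabla\ell_t(x)}{u_t}\le\delta\sqrt{G_T(x)}$, and concavity of
$s\mapsto s^{(1+\nu)/2}$ gives
\[
\textstyle \sum_t\|u_t\|^{1+\nu}\le T(\delta^2/T)^{\frac{1+\nu}2}
=\delta^{1+\nu}T^{\frac{1-\nu}2}.
\]
Thus
$\omega_T(x,\delta)\le\delta\sqrt{G_T(x)}
+\frac L{1+\nu}\delta^{1+\nu}T^{\frac{1-\nu}2}$,
and Proposition~\ref{prop:exact} gives the claim. \qed

\end{document}
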